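\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mat}{mat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp rank bounds for Schr\"odinger resolvents\\ applied to random Khatri--Rao products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contour integral eigensolver started from a random Khatri--Rao product pays off only if shifted linear systems with a random rank-one right-hand side have solutions of low numerical rank. For two-dimensional Schr\"odinger operators, these systems are multiterm Sylvester equations with noncommuting coefficients and with data that have no smoothness. We show that for every analytic potential, rank $O(\tau^3)$ with $\tau=\log(1/\eps)$ suffices for accuracy $\eps$, independently of the mesh size. The bound improves when the derivatives of the potential satisfy algebraic relations, and we prove matching lower bounds. The exact order is $\tau^2\log\tau$ for the quadratic potential and $\tau^{5/2}/\sqrt{\log\tau}$ for the Gaussian potential considered by Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Lam. In the worst case it is $\tau^3$. The eigenvectors need only rank $O(\tau^2)$, so the linear solves are asymptotically less compressible than the output of the eigensolver.
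\end{abstract}

\section{Introduction}

Random Khatri--Rao products are attractive starting blocks for eigensolvers because each of their columns is the vectorization of a rank-one matrix. Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Lam~\cite{BGKL} proved that such blocks have enough overlap with any fixed invariant subspace, and they used them in a contour integral method. Their model problem is the operator $-\Delta+V(x,y)$ on a square $[-a,a]^2$ with Dirichlet boundary conditions. On the grid $x_i=-a+ih$, $h=2a/(n+1)$, finite differences give
\[
 A=-(I\otimes T+T\otimes I)+\diag\big(V(x_i,x_k)\big),\qquad T=h^{-2}\operatorname{tridiag}(1,-2,1)\in\R^{n\times n}.
\]
Every quadrature node $z$ and every column of the starting block requires the $n\times n$ matrix
\begin{equation}\label{eq:X}
 X=\Mat\big((A-zI)^{-1}(\tilde\omega\otimes\hat\omega)\big),
\end{equation}
where $\tilde\omega,\hat\omega\in\R^n$ are independent standard Gaussian vectors and $\Mat(\tilde\omega\otimes\hat\omega)=\hat\omega\tilde\omega^T$. For $V=f(x)+f(y)\pm g(x)g(y)$, the matrix $X$ solves a three-term Sylvester equation. In this scaling, $\mathbb E\|X\|_F^2$ stays bounded as $n\to\infty$.

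\paragraph{The rank of the solves.}
The savings reported in~\cite{BGKL} rest on the experimental observation that
\[
 \rank_\eps X=\min\{\rank Y:\|X-Y\|_F\le\eps\}
\]
is small. We ask how large this rank really is, and which property of the potential determines it. The usual explanations do not apply. The potential does not commute with the Laplacian, and the right-hand side is a product of two white noises, so $X$ is rough everywhere in the square.

Writing $\tau=\log(1/\eps)$, we obtain the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}\hline
potential & order of $\rank_\eps X$\\ \hline\hline
$f(x)+f(y)-g(x)g(y)$ with polynomials $f,g$, and $g$ not constant & $\tau^2\log\tau$\\ \hline
$-\beta\exp(-x^2-y^2)$ with $\beta>0$ & $\tau^{5/2}/\sqrt{\log\tau}$\\ \hline
worst analytic potential of the form $f(x)+f(y)\pm g(x)g(y)$ & $\tau^3/\log^2\tau$\\ \hline
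worst analytic potential & $\tau^3$\\ \hline
\end{tabular}
\end{center}
The first two rows contain the potentials $(x^2+y^2-xy)/2$ and $-50\exp(-x^2-y^2)$ of~\cite{BGKL}. All bounds hold with high probability. The upper bounds are valid for every $n$ and for bounded shifts away from the spectrum. The lower bounds are valid when $n$ exceeds an arbitrarily small fixed power of $1/\eps$. They cover every real shift below the spectrum and most points of a circle through such a shift.

The first two potentials are both entire and both have a single coupling term. What separates them is the number of linearly independent products that can be formed from their derivatives. The solution contains about $\tau$ length scales, and on finer scales only shorter products are visible at accuracy $\eps$.

\paragraph{Related work.}
The embedding results of~\cite{BGKL} have been strengthened in~\cite{BerettaMusco,CEMT,SVB}. They control the number of solves, whereas our concern is the cost of storing each one.

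For $V=f(x)+f(y)$, the equation has two terms, and rational or exponential approximation gives rank $O(\tau\log n)$ for shifts below the spectrum~\cite{BeckermannTownsend,Grasedyck}. Much less is known for more terms. Benner and Breiten~\cite{BennerBreiten} treat additional coefficients of low rank. Jarlebring, Mele, Palitta and Ringh~\cite{JMPR} assume a convergent Neumann series. Their general rank bound grows geometrically with the number of terms retained, and their refinement requires commutators of low rank, which we do not have. Kressner and Uschmajew~\cite{KressnerUschmajew} prove algebraic singular value decay, with an exponent that depends on the condition number. They ask for assumptions weaker than commutativity that give exponential decay. For the present class, our results give the mesh-independent rate $\exp(-cr^{1/3})$ and show that the power $1/3$ is optimal. We know of no earlier polylogarithmic upper bound, and of no matching lower bound, for~\eqref{eq:X} with a coupled potential.

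Bounds derived from regularity~\cite{BabuskaGuo,GriebelHarbrecht,KazeevSchwab} need a smooth solution. We use that classical technique for the homogeneous equation, together with the nested domain argument of Morrey and Nirenberg~\cite{MorreyNirenberg}. Interior estimates also underlie the approximation of Green's functions by hierarchical matrices~\cite{BebendorfHackbusch}, where a different notion of rank is considered. Our lower bounds start from the identity behind the ADI method~\cite{LiWhite} and from the positivity of generalized Lyapunov equations~\cite{BennerDamm}.

\paragraph{Structure of the paper.}
Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. A discrete regularity estimate is deferred to the Appendix. Throughout, $n\ge3$ and $\tau\ge2$. The positive constants $C,c$ may change from line to line and never depend on $n$ or $\eps$.

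\section{Upper bounds for analytic potentials}\label{sec:upper}

We call a real continuous potential $V$ \emph{analytic} if, for some $\sigma>0$, the functions $V(\cdot,y)$ extend holomorphically to the complex $3\sigma$-neighborhood of $[-a,a]$, with a bound independent of $y$. We fix $\mu>0$ and call $z$ \emph{admissible} if $|z|\le1/\mu$ and $z$ has distance at least $\mu$ from the spectrum of $A$. Constants may depend on $V,a,\mu$. We set $\tau_n=\min\{\tau,\log n\}$.

The rows of an $n\times n$ matrix are regarded as a vector-valued function of the grid point $x$. A linear system with the matrix $A-zI$ then reads
\begin{equation}\label{eq:ode}
 \big(-\Delta_h+H+W(x)\big)u(x)=F(x),\qquad H=-T,\quad W(x)=\diag\big(V(x,x_k)\big)_k-zI,
\end{equation}
where $\Delta_h$ is the second difference in $x$. Let $w_0$ bound $\|W\|_2$ on the complex neighborhood. Norms of grid functions are Euclidean.

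We need one estimate for $L=-\Delta_h+H$ on a grid interval of length $2\delta$ with Dirichlet conditions. There, the $k$th eigenvalue of $-\Delta_h$ is at least $k^2/\delta^2$, and the normalized eigenvectors have entries bounded by $\sqrt{h/\delta}$. If $E_x$ is the block column of the identity belonging to the point $x$, then
\begin{equation}\label{eq:hs}
 \|L^{-1}\|_2\le\delta^2,\qquad
 \|L^{-1}E_x\|_F^2\le\frac h\delta\sum_{k,l\ge1}\Big(\frac{k^2}{\delta^2}+\frac{l^2}{a^2}\Big)^{-2}\le Ch\delta^2 .
\end{equation}
On the whole interval, $(A-zI)^{-1}=L^{-1}(I-W(A-zI)^{-1})$. For admissible $z$, this yields
\begin{equation}\label{eq:row}
 \|E_x^T(A-zI)^{-1}\|_F^2\le Ch,\qquad \|(A-zI)^{-1}\|_F\le C.
\end{equation}

\subsection{The homogeneous equation}

We call $u$ \emph{homogeneous} on a set if it satisfies~\eqref{eq:ode} with $F=0$ at every grid point whose two neighbors belong to the set. In the next lemma, $u$ may take values in any finite-dimensional Hilbert space $\mathcal H$, and $H$ may be any positive semidefinite operator on it.

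\begin{lemma}\label{lem:interior}
Let $J$ be an interval of length at most $\rho\le2a$, and let $J^+$ be its closed $\rho$-neighborhood. Suppose that $W$ is holomorphic with $\|W\|_2\le w_0$ within distance $\sigma$ of $J^+$. For every integer $m\ge1$, there is a space $\mathcal S$ of scalar piecewise polynomials on $J$, with at most $C$ pieces of degree at most $Cm$, such that
\[
 \operatorname{dist}(u|_J,\mathcal S\otimes\mathcal H)\le e^{-m}\|u\|_{J^+}
\]
for every $u$ that is homogeneous on $J^+$. The space depends only on $J,\rho,m,h,a,\sigma,w_0$.
\end{lemma}

The proof is given in the Appendix. A geometrically graded mesh extends the estimate towards the ends of an interval.

\begin{corollary}\label{cor:graded}
Let $B$ be a set of consecutive grid points, and obtain $B'$ by removing $\lfloor e^{-2\tau}/h\rfloor$ points from each end. There is a space $\mathcal S_B$ of grid functions on $B'$, of dimension at most $C\tau\tau_n$, such that every $u$ homogeneous on $B$ satisfies $\operatorname{dist}(u|_{B'},\mathcal S_B\otimes\mathcal H)\le e^{-\tau}\|u\|_B$.

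Moreover, a single subspace of dimension at most $C\tau\tau_n$ contains, up to error $\eps$ in the Frobenius norm, the columns of every matricized unit eigenvector of $A$ with eigenvalue $|\lambda|\le1/\mu$.
\end{corollary}

\begin{proof}
Apart from the two end points of $B$, the set $B'$ is covered by $O(\tau_n)$ intervals, each no longer than its distance from the ends of $B$. Apply Lemma~\ref{lem:interior} to each with $m=\lceil C\tau\rceil$, and add coordinate vectors for the end points if they belong to $B'$.

An eigenvector is homogeneous on the whole grid, with $z=\lambda$. From $u=-L^{-1}Wu$ and~\eqref{eq:hs} we get $\|u(x)\|_2^2\le Ch$. The removed rows therefore have norm at most $Ce^{-\tau}$. It remains to replace $\tau$ by $\tau+C$.
\end{proof}

\subsection{Rank-one right-hand sides}

The potential enters the rank bound through the following quantity.

\begin{definition}
For $m\ge0$, let $\mathcal A_m$ be the span of the constant function and of all products
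\[
 x\mapsto\prod_i\partial_x^{k_i}V(x,y_i),\qquad y_i\in[-a,a],\quad \sum_i(k_i+1)\le m.
\]
The \emph{growth function} of $V$ is $\gamma(m)=\dim\mathcal A_m$, which may be infinite.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $V$ be analytic. To every $\hat\omega\in\R^n$ one can assign a subspace $\mathcal U(\hat\omega)$ of dimension at most
\begin{equation}\label{eq:upper}
 r(\eps)=C\tau\sum_{1\le j\le C\tau_n}\min\big\{\tau,\ \gamma(C\tau/j)\big\}
\end{equation}
with the following property. For every admissible $z$ there is a matrix $R$ with $\|(A-zI)^{-1}-R\|_F\le\eps$ such that, for all $\tilde\omega,\hat\omega$, the columns of $\Mat(R(\tilde\omega\otimes\hat\omega))$ lie in $\mathcal U(\hat\omega)$.

If $V(\cdot,y)$ is entire and $|V(x,y)|\le\exp(C(1+|x|)^\varrho)$ for some $\varrho>0$ and all complex $x$, then the first argument of the minimum can be replaced by $\tau/\log(j+1)$.
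\end{theorem}

\begin{proof}
Fix $\delta>0$ with $2\delta\le\min\{\sigma,a\}$ and $4w_0\delta^2\le1$. We may assume $h\le\delta/8$, since $n$ is bounded otherwise. Choose $N$ such that $\delta_0=2^Nh\in(\delta/2,\delta]$, and set $\delta_j=2^{-j}\delta_0$.

\emph{Green's functions on moving windows.}
For $0\le j\le N$, define $n\times n$ matrices $G_j(d,x')$, $d\in h\mathbb Z$, by
\[
 \big(-\Delta_h+H+W(x'+d)\big)G_j(d,x')=\mathbf 1_{d=0}\,I\quad\text{for }|d|<\delta_j,
\]
and $G_j(d,x')=0$ for $|d|\ge\delta_j$. Here $\Delta_h$ acts on $d$. Put $G_{N+1}=0$. The window moves with $x'$, so that $x'$ enters only through $W$ and may be taken complex. If $L_j$ denotes $L$ on the window, then
\begin{equation}\label{eq:G}
 G_j(\cdot,x')=\big(I+L_j^{-1}W(x'+\cdot)\big)^{-1}L_j^{-1}E_0,\qquad
 \|G_j(\cdot,x')\|_F\le C\sqrt h\,\delta_j,
\end{equation}
by~\eqref{eq:hs}. For $|d|\le\delta_0/2$, we have the telescoping sum
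\[
 G_0=\sum_{j=0}^NY_j,\qquad Y_j=G_j\mathbf 1_{|d|\le\delta_j/2}-G_{j+1}\mathbf 1_{|d|\le\delta_j/4}.
\]
We approximate each $Y_j$ in the variables $d$ and $x'$ separately, with error $C\sqrt h\,\delta_je^{-\tau}$ in the norm of~\eqref{eq:G}, uniformly for $x'\in[-a,a]$.

\emph{Dependence on $d$.}
For $|d|\le\delta_j/4$, we have $Y_j=G_j-G_{j+1}$. The point sources cancel, so this difference is homogeneous on $[-\delta_j/2,\delta_j/2]$. For $\delta_j/4<|d|\le\delta_j/2$, we have $Y_j=G_j$, which is homogeneous on $[0,\delta_j]$ and on $[-\delta_j,0]$. We apply Lemma~\ref{lem:interior} on four intervals, with $\rho=\delta_j/4$ and with $\mathcal H$ the space of $n\times n$ matrices. This gives a space $\mathcal S_j$ of functions of $d$, of dimension $O(\tau)$, that achieves the required error and does not depend on $x'$ or $z$.

\emph{Dependence on $x'$.}
The bound~\eqref{eq:G} holds on the complex $\sigma$-neighborhood of $[-a,a]$, where $G_j$ is holomorphic in $x'$. By Bernstein's theorem, polynomials of degree $O(\tau)$ suffice. Under the additional growth assumption and for $j\ge C$, the inequality $\delta_j^2\|W\|_2\le1/2$, and hence~\eqref{eq:G}, persists for $|x'|\le cj^{1/\varrho}$. Degree $O(\tau/\log(j+2))$ is then enough.

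For a second approximation, consider
\[
 \zeta\mapsto\big(I+\zeta L_j^{-1}W(x'+\zeta\,\cdot)\big)^{-1}L_j^{-1}E_0 .
\]
For $|\zeta|\le2^{j+1}$, we have $|\zeta d|\le\sigma$ and $|\zeta|\delta_j^2w_0\le1/2$. The function is thus holomorphic on this disc and bounded by $C\sqrt h\,\delta_j$. Its Taylor polynomial of degree $m=\lceil2\tau/(j+1)\rceil$, evaluated at $\zeta=1$, approximates $G_j$ with the required error. In the expansion, each factor $\partial_x^kW(x')$ carries the power $\zeta^{k+1}$. As functions of $x'$, all entries of the Taylor polynomial therefore belong to $\mathcal A_m$.

The same spaces serve for $G_{j+1}$. Let $\mathcal Q_j$ be the smaller of the polynomial space and $\mathcal A_m$. We first approximate $Y_j$ in $x'$ and then project orthogonally onto $\mathcal S_j$ in $d$. The two errors add. Terms with $\delta_j<e^{-\tau}$ are dropped, which leaves $O(\tau_n)$ values of $j$. We obtain
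\begin{equation}\label{eq:Gtilde}
 \tilde G(d,x')=\sum_j\sum_{s,q}s(d)\,q(x')\,M_{j,s,q},\qquad
 \sum_{x'}\sum_{|d|\le\delta_0/2}\|G_0(d,x')-\tilde G(d,x')\|_F^2\le Ce^{-2\tau},
\end{equation}
where $s,q$ run through bases of $\mathcal S_j,\mathcal Q_j$, and the $M_{j,s,q}$ are constant matrices.

\emph{Assembly.}
Partition the grid into $O(1)$ blocks $B$ of diameter at most $\delta_0/2$. Let $u$ solve~\eqref{eq:ode}, and put
\[
 v_B(x)=\sum_{x'\in B}G_0(x-x',x')F(x'),\qquad x\in B.
\]
Then $u-v_B$ is homogeneous on $B$. Define $\tilde v_B$ in the same way with $\tilde G$, and let $P_B$ be the orthogonal projector onto the space $\mathcal S_B$ of Corollary~\ref{cor:graded}. We define the linear map $R$ by
\[
 RF=\tilde v_B+P_B(u-v_B)\ \text{ on }B',\qquad RF=0\ \text{ on }B\setminus B'.
\]
For $F$ with independent standard Gaussian entries, $\mathbb E\|u-RF\|^2=\|(A-zI)^{-1}-R\|_F^2$. The error has three parts, each of mean square $O(e^{-2\tau})$. For the removed rows this follows from~\eqref{eq:row}, and for $v_B-\tilde v_B$ from~\eqref{eq:Gtilde}. For $(I-P_B)(u-v_B)$ it follows from Corollary~\ref{cor:graded}, because $u$ and $v_B$ have bounded mean squares by~\eqref{eq:row} and~\eqref{eq:G}.

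Finally, let $F(x')=\hat\omega(x')\tilde\omega$. The columns of $RF$ lie in the span of the spaces $\mathcal S_B$ and of the functions
\begin{equation}\label{eq:basis}
 x\mapsto\mathbf 1_{B'}(x)\sum_{x'\in B}s(x-x')\,q(x')\,\hat\omega(x').
\end{equation}
This span is $\mathcal U(\hat\omega)$. Counting its generators and replacing $\tau$ by $\tau+C$ gives~\eqref{eq:upper}.
\end{proof}

Since $\mathcal U(\hat\omega)$ does not depend on $z$, it serves for all quadrature nodes and for all partial sums of a quadrature rule.

\begin{corollary}\label{cor:upper}
Let $V$ be analytic and $z$ admissible. With probability at least $1-\eps^2$, the matrix~\eqref{eq:X} satisfies $\rank_\eps X\le C\tau^2\tau_n\le C\tau^3$. The bound improves to
\begin{enumerate}
\item[(i)] $C\tau^2\log\tau$ if $V$ is a polynomial;
\item[(ii)] $C\tau^{5/2}/\sqrt{\log\tau}$ if $V=-\beta\exp(-x^2-y^2)$;
\item[(iii)] $C\tau^3/\log^2\tau$ if $V$ is a finite sum of products $g(x)\tilde g(y)$ of analytic functions;
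\item[(iv)] $C\tau^{3-1/\kappa}$ if $\gamma(m)=O(m^\kappa)$ for some $\kappa>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The vector $\tilde\omega\otimes\hat\omega$ has identity covariance. Theorem~\ref{thm:upper} with accuracy $\eps^2$ and Markov's inequality thus give $\rank_\eps X\le r(\eps^2)$ with the stated probability.

In (i), $\gamma(m)=O(m)$, and the sum is harmonic. In (ii), $\mathcal A_m$ lies in the span of $x^ke^{-lx^2}$ with $k,l\le m$, so $\gamma(m)=O(m^2)$. We use the bound $\tau/\log(j+1)$ for $j\le\sqrt{\tau\log\tau}$ and the growth function for larger $j$. Both parts of the sum are $O(\tau^{3/2}/\sqrt{\log\tau})$. In (iii), the products correspond to partitions of integers up to $m$ into parts with finitely many colors, so $\gamma(m)\le e^{C\sqrt m}$. The terms with $j\ge C\tau/\log^2\tau$ are then at most $\sqrt\tau$. In (iv), split the sum at $j=\tau^{1-1/\kappa}$.
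\end{proof}

\begin{remark}\label{rem:smooth}
Suppose that $\hat\omega$ samples a polynomial of degree $O(\tau)$, and choose polynomial spaces $\mathcal Q_j$. For fixed $j$ and $B$, the functions~\eqref{eq:basis} are then piecewise polynomials of degree $O(\tau)$ with $O(1)$ common breakpoints. Hence $\dim\mathcal U(\hat\omega)\le C\tau^2$. Any growth beyond $\tau^2$ is caused by the roughness of the starting vector.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

We first show that a random rank-one right-hand side is essentially the worst one. We then construct a particular right-hand side for which the rank can be estimated by positivity.

\subsection{From one right-hand side to random ones}

Write $X[b,b']=\Mat((A-zI)^{-1}(b'\otimes b))$. We use P\'olya's theorem~\cite{Polya}: for a monic complex polynomial $P$ of degree $r$, the set $\{s\in\R:|P(s)|\le\theta^r\}$ has measure at most $4\theta$.

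\begin{lemma}\label{lem:random}
Let $z$ be admissible and $t\ge1$. Suppose that $|\det(\Phi^*X[b,b']\Psi)|\ge e^{-rt}$ for some real unit vectors $b,b'$ and some matrices $\Phi,\Psi$ with $r$ orthonormal columns. Then the matrix~\eqref{eq:X} satisfies $\sigma_{\lfloor r/2\rfloor+1}(X)\ge e^{-7t}$ with probability at least $1-Ce^{-t}$.
\end{lemma}

\begin{proof}
Let $P(v,v')=\det(\Phi^*X[v,v']\Psi)$, which is homogeneous of degree $r$ in each argument. Decompose $\hat\omega=sb+\hat\omega_\perp$ with $\hat\omega_\perp\perp b$. Given $\hat\omega_\perp$, the function $P(\hat\omega,b')$ is a polynomial in the standard Gaussian variable $s$, with leading coefficient $P(b,b')$. By P\'olya's theorem, $|P(\hat\omega,b')|\ge e^{-2rt}$ except with probability $2e^{-t}$. The same argument in the second variable gives $|P(\hat\omega,\tilde\omega)|\ge e^{-3rt}$ except with probability $4e^{-t}$.

By~\eqref{eq:row}, $\sigma_1(X)\le e^t$ except with probability $Ce^{-2t}$. The claim follows from $|P(\hat\omega,\tilde\omega)|\le\sigma_1(X)^k\sigma_{k+1}(X)^{r-k}$ with $k=\lfloor r/2\rfloor$.
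\end{proof}

\subsection{Functions dominated by the solution}

We now consider potentials with attractive coupling,
\begin{equation}\label{eq:class}
 V(x,y)=f(x)+f(y)-\sum_\nu g_\nu(x)g_\nu(y).
\end{equation}
The functions $f,g_\nu$ are real on $[-a,a]$ and holomorphic on a bounded complex neighborhood $\mathcal N$ of it, with $\sup_{\mathcal N}|f|+\sum_\nu\sup_{\mathcal N}|g_\nu|^2<\infty$. Let $\lambda_1$ be the smallest Dirichlet eigenvalue of $-\Delta+V$, and fix a real $z<\lambda_1$. Adding a constant to $f$ and twice that constant to $z$, we may assume $f\ge0$ and $z\ge0$.

In this subsection we work with the continuous problem and a large parameter $t$. We set $\eta=t^{-t}$ and call a quantity \emph{negligible} if it is at most $e^{Ct}\eta$ in modulus. We also fix the intervals $J=[-a/2,a/2]$ and $J'=[-a/4,a/4]$.

Let $\mathcal K=-d^2/dx^2+f$ denote the differential expression, and let $K$ be the corresponding Dirichlet operator on $L^2(-a,a)$. Its eigenvalues are $(k\pi/2a)^2+O(1)$. For an eigenvalue $p=\xi^2$, normalize the eigenfunction by $e_p'(-a)=\xi$. Gronwall's inequality gives
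\begin{equation}\label{eq:pruefer}
 e_p^2+(e_p'/\xi)^2=1+O(1/\xi)\quad\text{on }[-a,a].
\end{equation}
For every integer $l$ with $\sqrt{t\log t}\le l/t\le t$, choose an eigenvalue $p_l=\xi_l^2$ with $|\xi_l-e^{l/t}|\le C$. Let $\Xi$ be the set of these eigenvalues. For large $t$,
\begin{equation}\label{eq:spacing}
 |\log\xi_l-\log\xi_{l'}|\ge|l-l'|/(2t),
\end{equation}
and every $\xi_l$ exceeds any fixed power of $t$. Our right-hand side is built from $\omega=\sum_{p\in\Xi}e_p$. Let $Z$ solve
\[
 (-\Delta+V-z)Z=\omega(x)\omega(y)
\]
with Dirichlet conditions. We view $Z$ as an integral operator and define
\[
 \mathcal E=\big\{v\in C[-a,a]:\ vv^T\preceq Z\big\},\qquad S_p=(K+p)^{-1},\qquad \Theta_p=I-2pS_p.
\]

\begin{lemma}\label{lem:E}
The operator $Z$ is positive semidefinite, and $\mathcal E$ is convex and symmetric. For $p>0$, both $\Theta_p$ and $\sqrt{2p}\,S_pg_\nu$ map $\mathcal E$ into itself. Moreover, $e^{-Ct}e_p\in\mathcal E$ for all $p\in\Xi$.
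\end{lemma}

\begin{proof}
The maps $F\mapsto e^{-sK}Fe^{-sK}$ and $F\mapsto\sum_\nu g_\nu Fg_\nu$ preserve positive semidefiniteness. By Trotter's formula, so does the semigroup generated by $\Delta-V$. Its Laplace transform converges because $z<\lambda_1$, and thus $Z\succeq0$. The condition $v\in\mathcal E$ means that $\langle v,\phi\rangle^2\le\langle\phi,Z\phi\rangle$ for all $\phi$, which shows convexity and symmetry.

The equation gives $Y:=KZ+ZK=zZ+\sum_\nu g_\nu Zg_\nu+\omega\omega^T$. In the eigenbasis of $K$, one verifies the ADI identity
\[
 Z=\Theta_pZ\Theta_p+2p\,S_pYS_p .
\]
All terms in both formulas are positive semidefinite. This proves the two invariance properties, and also $\sqrt{2p}\,S_p\omega\in\mathcal E$.

Now let $p=\xi^2\in\Xi$, and apply $\Theta_{p'}$ to this vector for all other $p'=\xi'^2\in\Xi$. Each factor annihilates $e_{p'}$. What remains is $e_p$ times a scalar of modulus
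\[
 (2p)^{-1/2}\prod_{p'\ne p}\tanh|\log(\xi/\xi')|
 \ \ge\ (2p)^{-1/2}\exp\Big(-4t\int_0^\infty\log\coth s\,ds\Big)\ \ge\ e^{-Ct},
\]
where we used~\eqref{eq:spacing} and the monotonicity of $\coth$.
\end{proof}

For $p=\xi^2\in\Xi$, a \emph{word of length $k$} is a function $O_k\cdots O_1e_p$, where each \emph{letter} $O_i$ is either $\mathcal K-p$ or multiplication by some $g_\nu$. Words have the form $\alpha_1e_p+\alpha_2e_p'/\xi$ with holomorphic $\alpha_1,\alpha_2$, because $\mathcal K-p$ acts on such pairs as
\[
 (\alpha_1,\alpha_2)\mapsto\Big(-\alpha_1''+\xi^{-1}\big(2(p-f)\alpha_2'-f'\alpha_2\big),\ -\alpha_2''-2\xi\alpha_1'\Big).
\]
By Cauchy's estimate, each letter increases the supremum of the pair by a factor at most $C\xi t^2\le\xi^{5/4}$, provided that the complex neighborhood is shrunk by $c/t$. With~\eqref{eq:pruefer}, we obtain for holomorphic $\alpha$
\begin{equation}\label{eq:cauchy}
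 \|O_k\cdots O_1(\alpha e_p)\|_\infty\le2\,\xi^{5k/4}\sup_{\mathcal N}|\alpha|,\qquad k\le t.
\end{equation}
We put $M=\lceil2t\log t/\log\xi\rceil$. Then $\xi^{-M/2}\le\eta$ and $M=O(\sqrt{t\log t})$.

The next lemma shows that, away from the boundary, short words are dominated by $Z$.

\begin{lemma}\label{lem:words}
Fix $C_0$. For large $t$, every word of length at most $C_0t/\log\xi$ differs on $J$ by a uniformly negligible amount from an element of $e^{Ct}\mathcal E$. The constants depend on $C_0$.
\end{lemma}

\begin{proof}
Write $S=S_p$ and $\Theta=\Theta_p$. Introduce
\[
 \varpi(x)=1+e^{-at^2/2}\cosh(t^2x),\qquad \|v\|_*=\|v/\varpi\|_\infty .
\]
We have $\varpi\le2$ on $J$ and $(\mathcal K+p)\varpi\ge p\varpi/2$. The maximum principle gives $\|S\|_*\le2/p$, and hence $\|\Theta\|_*\le5$. For smooth $v$, the function
\[
 \Lambda(v)=S(\mathcal K-p)v-\Theta v=S(\mathcal K+p)v-v
\]
is annihilated by $\mathcal K+p$ and has the boundary values of $-v$. The maximum principle therefore also gives
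\begin{equation}\label{eq:layer}
 \|\Lambda(v)\|_*\le2e^{-at^2/2}\|v\|_\infty .
\end{equation}

Let $N(\cdot)$ be the Minkowski functional of the convex symmetric set $\mathcal E+\{v:\|v\|_*\le\eta\}$. It suffices to prove $N(w)\le e^{Ct}$ for the words $w$ in question. By Lemma~\ref{lem:E},
\[
 N(v)\le\|v\|_*/\eta,\qquad N(\Theta v)\le5N(v),\qquad N(Sg_\nu v)\le N(v),\qquad N(e_p)\le e^{Ct}.
\]
Let $w=O\tilde w$ be such a word, with last letter $O$. The identity $I=\Theta^M+2p\sum_{i<M}\Theta^iS$ implies
\[
 N(w)\le N(\Theta^Mw)+p\,5^MN(Sw).
\]
If $O=g_\nu$, then $N(Sw)\le N(\tilde w)$. If $O=\mathcal K-p$, then $Sw=\Theta\tilde w+\Lambda(\tilde w)$, so $N(Sw)\le5N(\tilde w)+1$ by~\eqref{eq:cauchy} and~\eqref{eq:layer}.

Since $S$ and $\Theta$ commute, repeated use of the definition of $\Lambda$ gives
\[
 \Theta^Mw=S^M(\mathcal K-p)^Mw-\sum_{i<M}S^i\Theta^{M-1-i}\Lambda\big((\mathcal K-p)^iw\big).
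\]
By~\eqref{eq:cauchy}, the first term has $*$-norm at most $(2/p)^M\xi^{5M/4}e^{Ct}\le\eta e^{Ct}$. The sum has $*$-norm at most $e^{-at^2/2}e^{Ct\log t}\le\eta$. Thus $N(\Theta^Mw)\le e^{Ct}$, and altogether
\[
 N(w)+1\le p\,5^{M+1}\big(N(\tilde w)+1\big)+e^{Ct}.
\]
We iterate this at most $k=C_0t/\log\xi$ times. We have $k\log p\le Ct$, and $kM\le Ct$ because $\log^2\xi\ge ct\log t$. This proves the claim.
\end{proof}

Different frequencies $p$ contribute independently to the rank.

\begin{lemma}\label{lem:count}
Fix $C_0$. For each $p=\xi^2\in\Xi$, let $Q_p$ be a possibly empty family of at most $t+1$ holomorphic functions on $\mathcal N$, real on $[-a,a]$ and bounded by $e^{C_0t}$. Assume that
\begin{enumerate}
\item[(a)] every real linear combination of $Q_p$ with a unit coefficient vector has supremum at least $e^{-C_0t}$ on $J'$;
\item[(b)] for $q\in Q_p$, the function $qe_p$ is, up to a uniformly negligible error, a linear combination of words of length at most $C_0t/\log\xi$, with coefficients of absolute sum at most $e^{C_0t}$.
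\end{enumerate}
Then $\sigma_r(Z)\ge e^{-Ct}$ for $r=\sum_p|Q_p|$ and large $t$.
\end{lemma}

\begin{proof}
Let $\chi(x)=(1-4x^2/a^2)^{\lceil t\rceil}$. We estimate the Gram matrix of the $r$ functions $qe_p$ in $L^2(J,\chi\,dx)$.

For $p\ne p'$, we have $|p-p'|\ge p/(2t)$ by~\eqref{eq:spacing}. The weight vanishes at the ends of $J$ to order at least $2M$, so integration by parts gives
\[
 \int_J\chi q\tilde q\,e_pe_{p'}=(p'-p)^{-M}\int_Je_{p'}\,(\mathcal K-p)^M(\chi q\tilde q\,e_p).
\]
By~\eqref{eq:cauchy}, this is at most $e^{Ct}(2t/p)^M\xi^{5M/4}\le e^{Ct}\eta$ in modulus. The off-diagonal blocks are therefore negligible.

For a diagonal block, let $q$ be a combination as in (a). Cauchy's estimate gives $|q'|\le e^{Ct}$. Hence $|q|\ge e^{-Ct}$ on a subinterval of $J'$ of length $s=e^{-Ct}$, and we may assume $s\xi\le1/100$. By~\eqref{eq:pruefer} and $|e_p''|\le4\xi^2$, either $|e_p|\ge1/4$ or $|e_p'|\ge\xi/4$ throughout this subinterval. The integral of $e_p^2$ over it is thus at least $cs^3$. Since $\chi\ge e^{-Ct}$ on $J'$, we get $\int_J\chi q^2e_p^2\ge e^{-Ct}$. As $r$ is polynomial in $t$, the smallest eigenvalue of the whole Gram matrix is at least $e^{-Ct}$.

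By (b) and Lemma~\ref{lem:words}, there are $v_1,\dots,v_r\in e^{Ct}\mathcal E$ that differ negligibly on $J$ from the functions $qe_p$. Their Gram matrix obeys the same lower bound, with a different $C$. It also does so in $L^2(-a,a)$, because $\chi\le1$ on $J$. The claim follows from $Z\succeq r^{-1}e^{-2Ct}\sum_iv_iv_i^T$.
\end{proof}

\subsection{Sharpness}

For the Gaussian potential, we need a result of Coman and Poletsky~\cite{ComanPoletsky}. A bivariate polynomial $P$ of degree at most $m$, $m\ge2$, satisfies
\begin{equation}\label{eq:CP}
 \max_{|s|,|s'|\le1}|P(s,s')|\le e^{Cm^2\log m}\max_{|s|\le1}|P(s,e^s)|,
\end{equation}
where the maxima are over complex arguments.

\begin{theorem}\label{thm:lower}
Let $V$ have the form~\eqref{eq:class}, let $z<\lambda_1$, and let $\vartheta>0$. There is $c>0$ such that, for all sufficiently small $\eps$ and all $n\ge\eps^{-\vartheta}$, the matrix~\eqref{eq:X} satisfies the following with probability at least $1-\eps^c$.
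\begin{enumerate}
\item[(i)] If some $g_\nu$ is not constant, then $\rank_\eps X\ge c\,\tau^2\log\tau$.
\item[(ii)] If $V=f(x)+f(y)-\beta\exp(-x^2-y^2)$ with $\beta>0$, then $\rank_\eps X\ge c\,\tau^{5/2}/\sqrt{\log\tau}$.
\item[(iii)] If $a=\pi/2$ and $V=-g(x)g(y)$ with $g(x)=2\sum_{k\ge0}e^{-2^k}\cos\big(2^k(x+\pi/2)\big)$, then $\rank_\eps X\ge c\,\tau^3/\log^2\tau$.
\item[(iv)] If $V=-1/(\beta-xy)$ with $\beta>a^2$, then $\rank_\eps X\ge c\,\tau^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose families for Lemma~\ref{lem:count}. Three of the cases use the standard fact that a polynomial of degree at most $t$, bounded by $1$ on a fixed interval, has coefficients at most $e^{Ct}$. This holds in both the monomial and the Chebyshev basis.

(i) Let $g=g_\nu$ be nonconstant, and take $Q_p=\{g^i:0\le i\le t/\log\xi\}$. The functions $g^ie_p$ are words, and (a) holds because $g(J')$ is a nondegenerate interval. We obtain $r\ge c\sum_lt^2/l\ge ct^2\log t$.

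(ii) Let $g=\sqrt\beta\,e^{-x^2}$. The double commutator identity
\[
 (\mathcal K-p)g^2-2g(\mathcal K-p)g+g^2(\mathcal K-p)=-2(g')^2=-8x^2g^2
\]
expresses multiplication by $x^2g^2$ through products of three letters. Set $m=\lfloor\sqrt{t/\log t}\rfloor$. For the $p\in\Xi$ with $\log\xi\le2\sqrt{t\log t}$, take
\[
 Q_p=\{x^{2i}g^{2m+k}:0\le i,k<m\}.
\]
Words of length at most $4m$ suffice, so (b) holds.

A combination as in (a) equals $g^{2m}P(-x^2,e^{-x^2})$. Here $P$ has degree at most $2m$, and its largest coefficient lies between $e^{-Cm}$ and $e^{Cm}$ in modulus. By~\eqref{eq:CP}, the maximum of $|P(s,e^s)|$ on the unit disc is at least $e^{-Cm^2\log m}\ge e^{-Ct}$. On any fixed disc it is at most $e^{Cm}$. The two-constants theorem~\cite{Ransford} then shows that the maximum on $[-a^2/16,0]$ is at least $e^{-Ct}$, which is (a). There are at least $ct^{3/2}\sqrt{\log t}$ such values of $p$, and hence $r\ge ct^{5/2}/\sqrt{\log t}$.

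(iii) Here $f$ is constant, and $e_p$ is a multiple of $s_\kappa=\sin\kappa(x+\pi/2)$ for an integer $\kappa=\xi+O(1)$. Take $\mathcal N$ inside the strip $|\operatorname{Im}x|<1/2$. Let $g_0$ be the part of the series with $2^k\le t^2$. Then $|g-g_0|\le Ce^{-t^2/2}$ on $\mathcal N$. By the estimates leading to~\eqref{eq:cauchy}, replacing $g$ by $g_0$ changes the words in (b) negligibly. For $|\kappa'-\kappa|\le t$, we have
\[
 g_0s_{\kappa'}=\sum_{2^k\le t^2}e^{-2^k}\big(s_{\kappa'+2^k}+s_{\kappa'-2^k}\big).
\]
The $O(\log t)$ sines on the right are eigenfunctions of $\mathcal K$. Their eigenvalues are at least $\xi$ apart and lie within $Ct^2\xi$ of $p$. A Lagrange polynomial in $\mathcal K-p$ therefore isolates any one of them. It has degree $O(\log t)$ and absolute coefficient sum at most $t^{C\log t}$.

Given $0\le i\le t$, we perform one such step for each nonzero binary digit of $i$. This produces $e^{-i}s_{\kappa\pm i}$ from $s_\kappa$ by words of length $O(\log^2t)$, with absolute coefficient sum at most $e^t$. Since $s_{\kappa+i}+s_{\kappa-i}=2\cos(i(x+\pi/2))s_\kappa$, the family
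\[
 Q_p=\{\cos(i(x+\pi/2)):0\le i\le t\}
\]
satisfies (b) whenever $\log\xi\le t/\log^2t$. It consists of Chebyshev polynomials in $\cos(x+\pi/2)$, so (a) holds too. We obtain $r\ge ct^3/\log^2t$.

(iv) Here $g_\nu=\beta^{-(\nu+1)/2}x^\nu$ for $\nu\ge0$. Take $Q_p=\{x^i:0\le i\le t\}$ for all $p\in\Xi$. Words of length one suffice, and $r\ge ct^3$.

In each case, Lemma~\ref{lem:count} gives $\sigma_r(Z)\ge e^{-Ct}$. We now pass to the grid. Elliptic regularity, applied after odd reflection across the sides of the square, shows that $Z$ is Lipschitz with norm at most $e^{Ct}$. The function $-\Delta Z=\omega(x)\omega(y)-(V-z)Z$ is then Lipschitz and vanishes on the boundary, so its odd reflection is Lipschitz as well. Schauder's estimate gives $\|Z\|_{C^{2,1/2}}\le e^{Ct}$. The truncation error of the difference scheme is thus at most $e^{Ct}h^{1/2}$.

The eigenvalues of the scheme converge, so $z$ is admissible for some fixed $\mu$ and all large $n$. With $b_0=\sqrt h\,(\omega(x_i))_i$, stability gives
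\[
 \big\|X[b_0,b_0]-h\,(Z(x_i,x_k))_{i,k}\big\|_F\le e^{Ct}h^{1/2}.
\]
Comparison with a piecewise constant kernel shows that the singular values of $h(Z(x_i,x_k))_{i,k}$ differ from those of $Z$ by at most $e^{Ct}h$. Also, $\|b_0\|_2\le Ct^2$. For $n\ge e^{C't}$ and $b=b_0/\|b_0\|_2$, it follows that $\sigma_r(X[b,b])\ge e^{-C''t}$.

Apply Lemma~\ref{lem:random}, with $C''t$ in place of $t$, to the leading singular vectors of $X[b,b]$. Finally, choose $t=c\tau$ with $c$ so small that $e^{C't}\le\eps^{-\vartheta}$ and $e^{-7C''t}>\eps$. Then $\rank_\eps X>r/2$ with the stated probability.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together prove the table in the introduction.

\begin{remark}[Complex shifts]
Let $\Gamma$ be a circle that avoids the spectrum of $-\Delta+V$ and passes through a real point $z_0<\lambda_1$. For large $n$, all points of a fixed annulus around $\Gamma$ are admissible for some fixed $\mu$. Take $b,\Phi,\Psi$ from the preceding proof at $z_0$, and let $z$ vary. The function
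\[
 \psi(z)=r\log(1/\mu)-\log|\det(\Phi^*X[b,b]\Psi)|
\]
is nonnegative and superharmonic on the annulus, and $\psi(z_0)\le Crt$. By the Riesz decomposition and Harnack's inequality~\cite{Ransford}, its mean over $\Gamma$ is at most $C\psi(z_0)$. For any $\delta>0$, Markov's inequality gives $\psi(z)\le Crt/\delta$ outside a fraction $\delta$ of $\Gamma$. At each remaining point, Lemma~\ref{lem:random} yields the bounds of Theorem~\ref{thm:lower}, with $c$ depending on $\delta$. The exceptional set may depend on $n$ and $\eps$.
\end{remark}

\section{Conclusions}

For analytic potentials, the linear systems in the Khatri--Rao contour integral method have solutions of polylogarithmic rank, uniformly in the mesh size. The bounds are sharp for polynomial potentials with one attractive coupling term, for the Gaussian well, and in the worst case. On fine meshes, every nonconstant attractive coupling makes the solves asymptotically less compressible than the eigenvectors, by Theorem~\ref{thm:lower}(i) and Corollary~\ref{cor:graded}. Remark~\ref{rem:smooth} shows that polynomial starting factors remove this excess.

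The results are asymptotic. We have not optimized the constants or performed numerical experiments, and we make no claim about the convergence of particular low-rank solvers. Our lower bounds use the attractive sign of the coupling. The third potential of~\cite{BGKL}, $\cos x+\cos y-6\exp(-x^2-y^2)$, has $\gamma(m)=O(m^3)$. Its rank therefore lies between $c\tau^{5/2}/\sqrt{\log\tau}$ and $C\tau^{8/3}$, and we have not determined the exact order.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
Let $C_0$ be a large constant. If $\rho\le C_0mh$, then $J$ contains $O(m)$ grid points, and we take all grid functions. Otherwise, put $s=\rho/(2m)\ge2h$, and let $D$ be the forward difference quotient. For $0\le k\le m$, let $J_k$ be the closed $(\rho-ks)$-neighborhood of $J$. Let $\Omega_k$ be the set of grid points $x$ with $[x,x+kh]\subset J_k$, and set $N_k=\|D^ku\|_{\Omega_k}$.

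The function $w=D^ku$ satisfies $-\Delta_hw+Hw=-D^k(Wu)$ at the inner points of $\Omega_k$. For $k<m$, choose a cutoff $0\le\chi\le1$ that vanishes at the end points of $\Omega_k$, equals $1$ on $\Omega_{k+1}\cup(\Omega_{k+1}+h)$, and has $|D\chi|\le2/s$. Summation by parts gives
\[
 \|D(\chi w)\|^2=\operatorname{Re}\langle-\Delta_hw,\chi^2w\rangle+\sum_x|D\chi(x)|^2\operatorname{Re}\langle w(x),w(x+h)\rangle .
\]
Since $H\succeq0$, it follows that $N_{k+1}^2\le N_k\|D^k(Wu)\|_{\Omega_k}+4N_k^2/s^2$. We combine the Leibniz rule
\[
 D^k(Wu)(x)=\sum_{i=0}^k\binom ki(D^iW)(x)\,(D^{k-i}u)(x+ih)
\]
with Cauchy's bound $\|D^iW\|_2\le w_0\,i!\,\sigma^{-i}$ to obtain
\[
 N_{k+1}\le\frac3sN_k+s\,w_0\sum_{i=0}^k\Big(\frac m\sigma\Big)^iN_{k-i}.
\]
Let $C_1=\max\{3+2w_0a^2,\,2a/\sigma\}$. Then $ms/(\sigma C_1)\le1/2$, and induction gives $N_k\le(C_1/s)^kN_0$. In particular, $N_m\le(2C_1m/\rho)^m\|u\|_{J^+}$.

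Split $J$ into $O(1)$ pieces of length at most $c_1\rho$, where $c_1=1/(4e^2C_1)$. For $C_0\ge1/c_1$, each piece contains $P\le2c_1\rho/h$ grid points. On a piece starting at the grid point $x_0$, Newton's formula writes $u(x_0+ih)$ as a polynomial in $i$ of degree less than $m$, plus the remainder
\[
 h^m\sum_{l=0}^{i-m}\binom{i-l-1}{m-1}D^mu(x_0+lh).
\]
By Young's inequality, this convolution has norm at most $h^m\binom Pm\le(2ec_1\rho/m)^m$. Summing squares over the pieces bounds the total error by $(4ec_1C_1)^m\|u\|_{J^+}=e^{-m}\|u\|_{J^+}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BabuskaGuo} I.~Babu\v{s}ka and B.~Q. Guo. Regularity of the solution of elliptic problems with piecewise analytic data. Part~I. \emph{SIAM J. Math. Anal.}, 19, 1988.

\bibitem{BebendorfHackbusch} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95, 2003.

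\bibitem{BeckermannTownsend} B.~Beckermann and A.~Townsend. Bounds on the singular values of matrices with displacement structure. \emph{SIAM Rev.}, 61, 2019.

\bibitem{BennerBreiten} P.~Benner and T.~Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. \emph{Numer. Math.}, 124, 2013.

\bibitem{BennerDamm} P.~Benner and T.~Damm. Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems. \emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{BerettaMusco} L.~Beretta and C.~Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

\bibitem{BGKL} Z.~Bujanovi\'c, L.~Grubi\v{s}i\'c, D.~Kressner, and H.~Y. Lam. Subspace embedding with random Khatri--Rao products and its application to eigensolvers. arXiv:2405.11962, 2024.

\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

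\bibitem{ComanPoletsky} D.~Coman and E.~A. Poletsky. Bernstein--Walsh inequalities and the exponential curve in $\mathbb C^2$. \emph{Proc. Amer. Math. Soc.}, 131, 2003.

\bibitem{Grasedyck} L.~Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. \emph{Computing}, 72, 2004.

\bibitem{GriebelHarbrecht} M.~Griebel and H.~Harbrecht. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234, 2019.

\bibitem{JMPR} E.~Jarlebring, G.~Mele, D.~Palitta, and E.~Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. \emph{Numer. Linear Algebra Appl.}, 25, 2018.

\bibitem{KazeevSchwab} V.~Kazeev and C.~Schwab. Quantized tensor-structured finite elements for second-order elliptic PDEs in two dimensions. \emph{Numer. Math.}, 138, 2018.

\bibitem{KressnerUschmajew} D.~Kressner and A.~Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. \emph{Linear Algebra Appl.}, 493, 2016.

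\bibitem{LiWhite} J.-R. Li and J.~White. Low rank solution of Lyapunov equations. \emph{SIAM J. Matrix Anal. Appl.}, 24, 2002.

\bibitem{MorreyNirenberg} C.~B. Morrey and L.~Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10, 1957.

\bibitem{Polya} G.~P\'olya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete. \emph{Sitzungsber. Preuss. Akad. Wiss.}, 1928.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SVB} A.~K. Saibaba, B.~D. Verma, and G.~Ballard. Improved analysis of Khatri-Rao random projections and applications. arXiv:2507.23207, 2025.

\end{thebibliography}

\end{document}
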